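\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{A Short Proof of the Chordal Trace Criterion\\ for Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\cliques}{\mathcal{C}}
\newcommand{\sep}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\cd}{\,|\,}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Consider pairwise consistent, strictly positive density operators on the
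cliques of a chordal graph, with finite-dimensional systems at the vertices.
Lauritzen and Zwiernik showed that their logarithmic junction-tree combination
$T$ has trace at most one, and that the trace equals one exactly when a quantum
Markov completion exists. In that case $T$ is the only such completion and the
only completion of maximum entropy. We derive the whole theorem from one
inequality: the divergence of a state from $T$ is at least the divergence of
its marginal from the prescribed one at any clique, plus its conditional mutual
information across any separation of the graph. The inequality is proved by
summing along a junction tree, using only monotonicity of relative entropy
under partial trace. Evaluated at $T/\Tr T$, it gives the trace bound, the
marginals, and the global Markov property in a single step. A short proof of
monotonicity is included.
\end{abstract}

\noindent\textbf{Keywords:}
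chordal graph; junction tree; maximum entropy; quantum marginal problem;
quantum Markov property; relative entropy.

\section{Introduction}

Suppose that a composite system is known only through the states of some
overlapping parts. We would like to decide whether these pieces come from a
global state whose conditional independences follow the pattern of the
overlaps, and to write that state down when they do.

For positive probability distributions on the cliques of a chordal graph,
agreement on the overlaps is all that is needed. The product of the clique
marginals, divided by the product of the separator marginals, is a Markov
distribution with the given marginals, and it has the largest entropy among
all completions \citep{lauritzen96}. For density operators the corresponding
object is
\begin{equation}\label{eq:T}
T(\cR)=\exp\Bigl\{\sum_{C\in\cliques}\log\rho_C
-\sum_{S\in\sep}\nu(S)\log\rho_S\Bigr\}.
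\end{equation}
Here $\cR=\{\rho_C:C\in\cliques\}$ is a pairwise consistent family of strictly
positive clique marginals on finite-dimensional spaces, and $\nu(S)$ is the
multiplicity of the separator $S$. The main theorem of
\citet[Theorem~3.10]{lz26a} says that $\Tr T(\cR)\le1$, with equality exactly
when $\cR$ has a quantum Markov completion. That completion is then $T(\cR)$,
and it is the unique entropy maximizer.

The original proof writes $\log\Tr T(\cR)$ in terms of an alternating sum of
entropies and an alternating sum of divergences, and studies the two
separately. This takes three inductions over the cliques: one for the entropy
sum, one for the sign of the divergence sum, and one for the case where the
latter vanishes. The Markov property is obtained from a quoted theorem on
decompositions of graphs, and the entropy statement from a dual
characterization of entropy maximizers.

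Our proof rests on the single inequality
\[
\rD(\omega_C\|\rho_C)+\rI(A:B\cd U)_\omega
\;\le\;\Tr\{\omega(\log\omega-\log T(\cR))\},
\]
which holds for every strictly positive state $\omega$, every clique $C$, and
all disjoint $A,B,U$ such that $U$ separates $A$ from $B$. At
$\omega=T(\cR)/\Tr T(\cR)$ the right side is $-\log\Tr T(\cR)$. So the trace is
at most one, and if it is one, every marginal constraint and every required
conditional independence holds. Two observations make the inequality easy to
prove. First, a junction tree can be rooted at any clique without changing
$T(\cR)$, so only the marginal at the root has to be controlled. Second, the
four entropies in $\rI(A:B\cd U)$ can be handled along one common ordering of
the cliques, because each clique lies on one side of the separation. This
treats an arbitrary separating set directly, complete or not. No induction over
subgraphs, theorem relating different Markov properties, or duality argument is
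needed.

Several ingredients come from earlier work. From \citet{lz26a} we keep the idea
of testing at the normalized candidate, as well as the identity
\eqref{eq:gap} below and its use for uniqueness. Quantum Markov networks were
developed by \citet{leifer08}, and bounding entropy through the chain rule and
strong subadditivity is the method of \citet{poulin11}. Closest to our argument
is the sequel \citet{lz26b}, which telescopes entropies and logarithms along a
directed acyclic graph. It shows that the candidate built from a given global
state is subnormalized, and is Markov when its trace is one, and it relates the
directed and chordal constructions. There the global Markov property is reached
through the equivalence theorem of \citet{lauritzen90}, which our inequality
makes unnecessary in the chordal case. For classical Bayesian networks, bounds
on the conditional mutual information across a separation were given by
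\citet{kenig21}. Our contribution is the combined inequality and its direct
proof.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:example}, which the proof does not use,
shows that the constant in the inequality is optimal. Appendix~\ref{app:mono}
proves the two standard properties of relative entropy on which we rely. Apart
from linear algebra, we thus take for granted only the existence of junction
trees, which is already needed to define $T(\cR)$.

\section{Preliminaries}\label{sec:prelim}

The material in this section is standard.

\subsection{Basic setup}

Each element $v$ of a finite set $V$ carries a finite-dimensional complex
Hilbert space $\hilb_v$. We put $\hilb_W=\bigotimes_{v\in W}\hilb_v$ for
$W\subseteq V$, so that $\hilb_\varnothing=\mathbb C$. Throughout, a
\emph{state} is a positive definite operator of trace one. The \emph{marginal}
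$\sigma_W$ of an operator $\sigma$ is its partial trace over the factors
outside $W$, characterized by $\Tr(\sigma_WY)=\Tr\{\sigma(Y\otimes I)\}$ for
all operators $Y$ on $\hilb_W$. Identity factors are usually suppressed. This
is compatible with logarithms, since $\log(Y\otimes I)=(\log Y)\otimes I$.

\subsection{Entropy and divergence}

For a state $\omega$ and a positive definite $\sigma$ of arbitrary trace, let
\[
\rS(\omega)=-\Tr(\omega\log\omega),\qquad
\rD(\omega\|\sigma)=\Tr\{\omega(\log\omega-\log\sigma)\}.
\]
Unlike \citet{lz26a}, we add no correction term when $\Tr\sigma\ne1$. We use
Klein's inequality and monotonicity under partial trace
\citep{lieb73,lindblad75}, both proved in Appendix~\ref{app:mono}:
\begin{enumerate}
\item[(K)] if $\sigma$ is a state, then $\rD(\omega\|\sigma)\ge0$, with
equality only for $\omega=\sigma$;
\item[(M)] $\rD(\omega\|\sigma)\ge\rD(\omega_W\|\sigma_W)$ for every positive
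definite $\sigma$ and every subsystem $W$.
\end{enumerate}
When a state $\omega$ on $\hilb_V$ is fixed, we write $\rS(W)=\rS(\omega_W)$
and $\rS(R\cd W)=\rS(R\cup W)-\rS(W)$. The usual derivation of strong
subadditivity from (M) works with any reference state, and we record it in that
form.

\begin{lem}\label{lem:cond}
Let $\omega$ be a state on $\hilb_V$, let $R,W\subseteq V$ be disjoint, and let
$S\subseteq W$. For every state $\sigma$ on $\hilb_{R\cup S}$,
\begin{equation}\label{eq:cond}
\rS(R\cd W)\le-\Tr\{\omega(\log\sigma-\log\sigma_S)\}.
\end{equation}
In particular, the choice $\sigma=\omega_{R\cup S}$ gives
\begin{equation}\label{eq:ssa}
\rS(R\cd W)\le\rS(R\cd S).
\end{equation}
\end{lem}

\begin{proof}
Apply (M) to $\omega_{R\cup W}$ and $\sigma\otimes I_{W\setminus S}$, tracing
out $R$. The result is
\[
-\rS(R\cup W)-\Tr(\omega\log\sigma)\ge-\rS(W)-\Tr(\omega\log\sigma_S).
\qedhere
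\]
\end{proof}

\subsection{Chordal graphs}\label{sec:chordal}

Let $\graph$ be a chordal graph on $V$, and let $\cliques$ be its set of
cliques (maximal complete sets). A set $U$ \emph{separates} $A$ from $B$ if no
path from $A$ to $B$ avoids $U$. We fix a \emph{junction tree}, that is, a tree
on $\cliques$ in which the intersection of any two cliques is contained in all
cliques between them; see \citet{blair93} for existence. Each edge of the tree
is labelled by the intersection of its ends, which may be empty. The labels
form the set $\sep$ of \emph{separators}, and $\nu(S)$ counts the edges
labelled $S$.

Choose any clique $C_1$ as the root, and list the cliques as $C_1,\dots,C_m$
with parents before children. Put $H_0=\varnothing$ and
\[
H_j=C_1\cup\dots\cup C_j,\qquad S_j=C_j\cap H_{j-1},\qquad
R_j=C_j\setminus H_{j-1}.
\]
Then $S_1=\varnothing$, and:
\begin{enumerate}
\item[(J1)] $S_2,\dots,S_m$ are the separators, listed with multiplicity;
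\item[(J2)] $S_j$ separates $R_j$ from $H_{j-1}\setminus S_j$.
\end{enumerate}
To check this for $j\ge2$, delete the edge from $C_j$ to its parent. Let
$N\supseteq C_j$ and $N'\supseteq H_{j-1}$ be the unions of the cliques in the
two remaining subtrees. By the junction property, $N\cap N'$ is the label of
the deleted edge. The set $S_j$ contains this label and lies in $N\cap N'$, so
it equals both, which gives (J1). Each edge of $\graph$ lies in a clique, hence
within $N$ or within $N'$. A path from $N$ to $N'$ therefore meets $N\cap N'$,
which gives (J2).

\subsection{Quantum conditional independence}

For a state $\omega$ and disjoint $A,B,U\subseteq V$, the conditional mutual
information is
\[
\rI(A:B\cd U)_\omega=\rS(A\cd U)-\rS(A\cd B\cup U)
=\rS(B\cd U)-\rS(B\cd A\cup U).
\]
By \eqref{eq:ssa}, it is nonnegative and does not decrease when $A$ or $B$ is
enlarged. It vanishes if $A$ or $B$ is empty, a case that we allow.

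\begin{definition}
A state $\omega$ on $\hilb_V$ is \emph{quantum Markov} on $\graph$ if
$\rI(A:B\cd U)_\omega=0$ whenever $A,B,U$ are disjoint and $U$ separates $A$
from $B$.
\end{definition}

\section{Markov and maximum entropy completions}\label{sec:main}

A family $\cR=\{\rho_C:C\in\cliques\}$ of states on the spaces $\hilb_C$ is
\emph{pairwise consistent} if $\rho_C$ and $\rho_{C'}$ always have the same
marginal on $C\cap C'$. For a separator $S$, the marginal $\rho_S$ can then be
computed from any clique containing $S$. We write $M(\cR)$ for the possibly
empty set of \emph{completions}, the states $\omega$ on $\hilb_V$ with
$\omega_C=\rho_C$ for all $C\in\cliques$.

\begin{thm}[Chordal trace criterion; \citealp{lz26a}]\label{thm:main}
Let $\cR$ be a pairwise consistent family of strictly positive states on the
cliques of a chordal graph $\graph$, and let $T=T(\cR)$ be given by
\eqref{eq:T}. Then $\Tr T\le1$, and these three conditions are equivalent:
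\begin{enumerate}[(i)]
\item $\Tr T=1$;
\item $T\in M(\cR)$;
\item some $\omega\in M(\cR)$ is quantum Markov on $\graph$.
\end{enumerate}
Under these conditions $T$ is the only quantum Markov state in $M(\cR)$ and the
only maximizer of entropy over $M(\cR)$, and its entropy equals
\[
h:=\sum_{C\in\cliques}\rS(\rho_C)-\sum_{S\in\sep}\nu(S)\rS(\rho_S).
\]
\end{thm}

We first prove the inequality announced in the introduction. The state $\omega$
in it need not be a completion.

\begin{lem}[Clique--separation inequality]\label{lem:key}
Let $\cR$ and $T$ be as in Theorem~\ref{thm:main}. Let $C$ be a clique, and let
$A,B,U$ be disjoint sets such that $U$ separates $A$ from $B$. Then every state
$\omega$ on $\hilb_V$ satisfies
\[
\rD(\omega_C\|\rho_C)+\rI(A:B\cd U)_\omega\le\rD(\omega\|T).
\]
\end{lem}

\begin{proof}
Enlarge $A$ to the union of the components of $\graph-U$ that meet it, and $B$
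to the union of the other components. The left side does not decrease. Now
$P=A\cup U$ and $Q=B\cup U$ satisfy $P\cup Q=V$ and $P\cap Q=U$. Since no edge
joins $A$ to $B$, every clique lies in $P$ or in $Q$.

Order the cliques as in Section~\ref{sec:chordal}, with root $C_1=C$. For
$W\subseteq V$ put
\[
s_j(W)=\rS(W\cap R_j\cd W\cap H_{j-1})=\rS(W\cap H_j)-\rS(W\cap H_{j-1}),
\]
so that $\sum_js_j(W)=\rS(W)$. We claim that, for each $j$,
\begin{equation}\label{eq:step}
s_j(P)+s_j(Q)-s_j(U)\le-\Tr\{\omega(\log\rho_{C_j}-\log\rho_{S_j})\}.
\end{equation}
By symmetry, assume $C_j\subseteq P$. Then $Q\cap R_j=U\cap R_j$, so
$s_j(Q)\le s_j(U)$ by \eqref{eq:ssa}. Also $s_j(P)=\rS(R_j\cd P\cap H_{j-1})$
and $S_j\subseteq P\cap H_{j-1}$, so \eqref{eq:cond} with $\sigma=\rho_{C_j}$
bounds $s_j(P)$ by the right side. This proves \eqref{eq:step}.

For $j=1$ the two sides of \eqref{eq:step} are $\rS(\omega_C)$ and
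$-\Tr(\omega_C\log\rho_C)$, so the slack is exactly $\rD(\omega_C\|\rho_C)$.
Keeping this slack, we sum over $j$ and use (J1) to obtain
\[
\rD(\omega_C\|\rho_C)+\rS(P)+\rS(Q)-\rS(U)\le-\Tr(\omega\log T).
\]
Subtracting $\rS(\omega)$ from both sides gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=T/\Tr T$. Lemma~\ref{lem:key} with $\omega=\tau$ reads
\begin{equation}\label{eq:defect}
\rD(\tau_C\|\rho_C)+\rI(A:B\cd U)_\tau\le-\log\Tr T
\end{equation}
for every clique and every separation. Both terms on the left are nonnegative,
so $\Tr T\le1$. If $\Tr T=1$, both always vanish, and so $T=\tau$ is quantum
Markov and, by (K), lies in $M(\cR)$. Thus (i) implies (ii) and (iii). Clearly
(ii) implies (i).

Every $\omega\in M(\cR)$ has the prescribed clique and separator marginals, so
$-\Tr(\omega\log T)=h$. Hence
\begin{equation}\label{eq:gap}
h-\rS(\omega)=\rD(\omega\|T)=\rD(\omega\|\tau)+(-\log\Tr T),
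\qquad\omega\in M(\cR),
\end{equation}
and the last two summands are nonnegative. If $\omega\in M(\cR)$ is quantum
Markov, then (J2) and (J1) give
\[
\rS(\omega)=\sum_j\rS(R_j\cd H_{j-1})=\sum_j\rS(R_j\cd S_j)=h.
\]
So both summands vanish, that is, $\Tr T=1$ and $\omega=T$. This shows that
(iii) implies (i) and that the Markov completion is unique.

Finally, under (i)--(iii), identity \eqref{eq:gap} says that
$\rS(\omega)=h-\rD(\omega\|T)$ on $M(\cR)$, where $T$ is itself a state in
$M(\cR)$. By (K), the maximum is $h$ and is attained only at $T$.
\end{proof}

\begin{rem}
The two-clique criterion of \citet[Theorem~3.1]{lz26a}, for marginals on
$A\cup U$ and $B\cup U$, is a special case. Regard $A$, $U$, $B$ as the three
vertices of a path. The Markov property is then the single condition
$\rI(A:B\cd U)_\omega=0$.
\end{rem}

\begin{rem}
Inequality \eqref{eq:defect} remains informative when $\Tr T<1$, even if
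$M(\cR)$ is empty. It bounds how far the normalized candidate is from
satisfying each marginal constraint and each conditional independence, with no
factor depending on the graph or the dimensions.
\end{rem}

\section{A Pauli example}\label{sec:example}

The three-qubit family of \citet[Example~4.3]{lz26a} shows that the right side
of \eqref{eq:defect}, and hence of Lemma~\ref{lem:key}, cannot be multiplied by
a universal constant smaller than one. Let $X,Z$ be the usual Pauli matrices,
let $b>0$, and on the path with vertices $1,2,3$ prescribe
\[
\rho_{12}=\frac{\exp(b\,X\otimes X)}{4\cosh b},\qquad
\rho_{23}=\frac{\exp(b\,Z\otimes Z)}{4\cosh b},\qquad\text{so that }\rho_2=I/2.
\]
The operator $L=(X\otimes X\otimes I+I\otimes Z\otimes Z)/\sqrt2$ is traceless,
and $L^2=I$ because its two terms anticommute. Since
$T=\exp(\sqrt2\,bL)/(8\cosh^2b)$, we find
\[
\Tr T=\frac{\cosh(\sqrt2\,b)}{\cosh^2b},\qquad
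\tau=\frac{I+xL}{8},\qquad x=\tanh(\sqrt2\,b).
\]
An $n$-qubit state whose eigenvalues are $2^{-n}(1\pm y)$, with equal
multiplicities, has entropy $n\log2-\varphi(y)$, where
$\varphi(y)=y^2/2+y^4/12+O(y^6)$. This applies to $\tau$ with $y=x$, to
$\tau_{12}$ and $\tau_{23}$ with $y=x/\sqrt2$, and to $\tau_2$ with $y=0$.
Using also $\log\cosh y=y^2/2-y^4/12+O(y^6)$, we obtain
\[
\rI(1:3\cd2)_\tau=\varphi(x)-2\varphi(x/\sqrt2)=\frac{b^4}{6}+O(b^6),
\qquad
-\log\Tr T=\frac{b^4}{6}+O(b^6).
\]
The ratio of these two quantities tends to one as $b\to0$.

\appendix

\section{Klein's inequality and monotonicity for the partial trace}
\label{app:mono}

Both arguments below are known. The second uses the variational formula of
\citet{kosaki86}, in the form that also appears in
\citet[Appendix~A]{lz26a}. We verify it by a direct computation in eigenbases.

Let $\omega=\sum_kp_ku_ku_k^*$ be a state and $\sigma=\sum_lq_lv_lv_l^*$ a
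positive definite operator, where $(u_k)$ and $(v_l)$ are orthonormal bases.
Put $a_{kl}=u_k^*v_l$. The rows and columns of the matrix $(|a_{kl}|^2)$ sum to
one, so
\begin{equation}\label{eq:coords}
\rD(\omega\|\sigma)=\sum_{k,l}|a_{kl}|^2\,p_k\log(p_k/q_l).
\end{equation}

\begin{proof}[Proof of {\rm(K)}]
We have $p\log(p/q)\ge p-q$, strictly unless $p=q$. Hence \eqref{eq:coords} is
at least $\Tr\omega-\Tr\sigma=0$. Equality forces
$u_k^*(\omega-\sigma)v_l=(p_k-q_l)a_{kl}=0$ for all $k,l$, so $\omega=\sigma$.
\end{proof}

\begin{proof}[Proof of {\rm(M)}]
For $t>0$ and an operator $X$ with entries $x_{kl}=v_l^*Xu_k$, let
\begin{align*}
f_t^{\omega,\sigma}(X)
&=2\operatorname{Re}\Tr(\omega X)-t\Tr(\omega X^*X)-\Tr(\sigma XX^*)\\
&=\sum_{k,l}\bigl\{2p_k\operatorname{Re}(a_{kl}x_{kl})
-(tp_k+q_l)|x_{kl}|^2\bigr\}.
\end{align*}
Maximizing over each entry separately gives
$\max_Xf_t^{\omega,\sigma}(X)=\sum_{k,l}|a_{kl}|^2p_k^2/(tp_k+q_l)$. Since
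$\int_0^\infty\{p/(tp+q)-1/(1+t)\}\,dt=\log(p/q)$ and
$\sum_{k,l}|a_{kl}|^2p_k=1$, formula \eqref{eq:coords} becomes
\[
\rD(\omega\|\sigma)
=\int_0^\infty\Bigl\{\max_Xf_t^{\omega,\sigma}(X)-\frac1{1+t}\Bigr\}\,dt.
\]
For $Y$ acting on $\hilb_W$, the definition of the marginal gives
$f_t^{\omega,\sigma}(Y\otimes I)=f_t^{\omega_W,\sigma_W}(Y)$. Thus
$\rD(\omega_W\|\sigma_W)$ is the same integral with the maximum restricted to
operators $X=Y\otimes I$, and it cannot exceed $\rD(\omega\|\sigma)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blair and Peyton(1993)]{blair93}
J.~R.~S. Blair and B.~Peyton.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}, pages 1--29.
Springer, 1993.

\bibitem[Kenig(2021)]{kenig21}
B.~Kenig.
Approximate implication with d-separation.
arXiv:2105.14463, 2021.

\bibitem[Kosaki(1986)]{kosaki86}
H.~Kosaki.
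Relative entropy of states: a variational expression.
\emph{Journal of Operator Theory}, 16:335--348, 1986.

\bibitem[Lauritzen(1996)]{lauritzen96}
S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem[Lauritzen et~al.(1990)]{lauritzen90}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20:491--505, 1990.

\bibitem[Lauritzen and Zwiernik(2026a)]{lz26a}
S.~Lauritzen and P.~Zwiernik.
The Markov marginal problem for density operators.
arXiv:2605.19453, 2026a.

\bibitem[Lauritzen and Zwiernik(2026b)]{lz26b}
S.~Lauritzen and P.~Zwiernik.
Bayesian networks of density operators.
arXiv:2607.27876, 2026b.

\bibitem[Leifer and Poulin(2008)]{leifer08}
M.~S. Leifer and D.~Poulin.
Quantum graphical models and belief propagation.
\emph{Annals of Physics}, 323:1899--1946, 2008.

\bibitem[Lieb and Ruskai(1973)]{lieb73}
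E.~H. Lieb and M.~B. Ruskai.
Proof of the strong subadditivity of quantum-mechanical entropy.
\emph{Journal of Mathematical Physics}, 14:1938--1941, 1973.

\bibitem[Lindblad(1975)]{lindblad75}
G.~Lindblad.
Completely positive maps and entropy inequalities.
\emph{Communications in Mathematical Physics}, 40:147--151, 1975.

\bibitem[Poulin and Hastings(2011)]{poulin11}
D.~Poulin and M.~B. Hastings.
Markov entropy decomposition: a variational dual for quantum belief
propagation.
\emph{Physical Review Letters}, 106:080403, 2011.

\end{thebibliography}

\end{document}
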